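# Markov Chain Order Estimation and an Exact Law of the Iterated Logarithm for the $\chi^2$-divergence at All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baigorri, Gonçalves and Resende showed that the $\chi^2$-divergence attached to a fixed context of a Markov chain is $O(\log\log n)$ once the context is at least as long as the order. Under the same hypothesis, we find the exact almost sure upper fluctuations of the total divergence about its conditional mean, simultaneously for all context lengths. This includes the sparse range, where most contexts are never observed, and it applies also to the likelihood ratio statistic. The proof couples the sample with a chain living on the cycles of a random permutation, whose contingency tables are exactly independent given their margins. We obtain an order estimator that needs no prior bound, together with the critical constants for its strong consistency.

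## 1. Introduction

A stationary process $\mathbb X=\{X_t\}$ with values in $E=\{1,\dots,m\}$, $m\ge2$, is a Markov chain of order $\kappa$ if $\kappa$ is the least number of preceding letters that determine the conditional law of $X_t$ given the past. Order $0$ means independence.

Tests for the order go back to Bartlett [5] and Anderson & Goodman [2]. Among penalized likelihood estimators, AIC is inconsistent (Katz [14]), while BIC is strongly consistent with no bound on the order (Csiszár & Shields [7], Csiszár [6]). Penalties of size $\log\log n$ were studied by Finesso [9] and Zhao, Dorea & Gonçalves [22]. Other consistent estimators are due to Morvai & Weiss [17] and Peres & Shields [18].

Baigorri, Gonçalves & Resende [4] attach to each word $\alpha\in E^\eta$ the table of counts of the words $i\alpha j$, and take its $\chi^2$-divergence from independence. Their main theorem assumes positive transition probabilities. It says that this statistic is almost surely $O(\log\log n)$ for fixed $\eta\ge\kappa$, and that the bound fails for some $\alpha$ when $\eta=\kappa-1$. The strongest uniform result we know is van Handel's [12]. It bounds the log-likelihood ratio by $Cm^\eta\log\log n$ for $\eta$ up to a small multiple of $\log n$, and leaves the orders from there to $\log_m n$ open.

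In this paper we determine the fluctuations on their natural scale, at every order. We centre each divergence by its exact mean given the margins of its table. Let $S_n(\eta)$ be the sum over $\alpha$, let $V_n(\eta)$ be the corresponding variance, slightly regularized, and let $L_n(\eta)$ be the $\chi^2$ tail exponent of $S_n(\eta)$. It is close to $S_n^2/(2V_n)$ when $0\le S_n\ll V_n$. We prove that almost surely

$$\limsup_n\ \max_{\eta\ge\kappa}\frac{L_n(\eta)}{\log\log n+\log(\eta+1)}=1,$$

and that $\max_{\eta\ge\kappa}L_n(\eta)/\log\log n$ has lower limit $1$ and upper limit $2$. Along any nondecreasing sequence of orders the upper limit is $1$, up to a sharp cutoff $\gamma\log n$. The cutoff is never below $\frac32\log_m n$.

The difficulty is that the tables come from overlapping words and may be very sparse, so limit theorems for multinomial samples such as Morris's [16] do not apply. Conditioning a Markov sample on its transition counts goes back to Whittle [21], but it leaves the tables dependent, because the transitions must form a single path. We remove this constraint by allowing several cycles. The resulting independence is familiar from Markov loop ensembles (Le Jan [15]) and is related to the necklace bijection of Gessel & Reutenauer [10]. Our contribution is to couple this structure with the sample at all orders at once, and to derive a maximal inequality in time from it.

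Section 2 treats the divergence of a single table. Section 3 contains the coupling, the main theorem (Theorem 3.9) and the estimator. Section 4 compares the result with the usual criteria.

## 2. Entropy and $f$-divergences

### 2.1 Definitions and notations

Positive constants $c,C$ may change from line to line. They may depend on $f$, the chain and the fixed parameters of a statement, but never on the sample size or the context length.

Fix a convex $f:[0,\infty)\to[0,\infty)$ with

$$f(t)\le C(t-1)^2,\qquad |f(t)-(t-1)^2|\le C|t-1|^3 .$$

Examples are $(t-1)^2$, which gives the $\chi^2$-divergence, and $2(t\log t-t+1)$, which gives twice the relative entropy.

**Definition 2.1.** A *table* is an $m\times m$ matrix $O$ of nonnegative integers, with total $N$ and margins $O_{i\cdot},O_{\cdot j}$. Put $e_{ij}=O_{i\cdot}O_{\cdot j}/N$, $D=O-e$ and

$$\Delta(O)=\sum_{e_{ij}>0}e_{ij}f(O_{ij}/e_{ij}),\qquad Q(O)=\sum_{e_{ij}>0}D_{ij}^2/e_{ij}.$$

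All of these are zero for the empty table. The *hypergeometric law* with given margins is obtained by pairing the $N$ row labels with the $N$ column labels uniformly at random. Let $\mu(O)$ and $v(O)$ be the mean and variance of $\Delta$ under the hypergeometric law with the margins of $O$. Put $\xi=\Delta-\mu$ and $\nu=(m-1)^2$. ◆

**Lemma 2.1.**

(a) $\Delta\le CQ\le CN$. If $N\le2$, then $\xi=v=0$. If $N=3$ and the nonzero row sums and column sums are both $(2,1)$, then $v>0$.

(b) Fix $q>0$ and suppose that all margins are at least $qN>0$. Under the hypergeometric law,

$$\mathbb P(\Delta>x)\le Ce^{-cx},\qquad \|\Delta-Q\|_2+|\mu-\nu|+|v-2\nu|\le CN^{-1/2}.$$

*Proof.* (a) We have $Q\le(m-1)N$, and for $N\le2$ the margins determine $\Delta$. In the case $N=3$ there are two tables. Their values of $\Delta$ differ by $f(0)+\frac13f(3)-\frac43f(\frac34)$, which is positive because $f(\frac34)\le\frac14f(0)$.

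(b) Hoeffding's inequality for sampling without replacement [13] gives, for any margins,

$$\mathbb P(|D_{ij}|>x)\le2e^{-2x^2/N}.\tag{1}$$

This yields the tail bound. Since $|\Delta-Q|\le C\sum|D_{ij}|^3/N^2$, it also bounds $\|\Delta-Q\|_2$.

For $N\ge4$, the formulas of Haldane [11] and Dawson [8] read $\mathbb EQ=\nu N/(N-1)$ and

$$\operatorname{Var}Q=\frac{2N}{N-3}(A-A_1)(A-A_2)+\frac{N^2}{N-1}A_1A_2 .$$

Here $A=(m-1)(N-m)/(N-1)$, $A_1=(N\sum_iO_{i\cdot}^{-1}-m^2)/(N-2)$, and $A_2$ is the same expression for the columns. As $A_1,A_2=O(1/N)$, the claims on $\mu$ and $v$ follow. ∎

### 2.2 Adding observations to a table

Let $a,b$ be probability vectors with entries at least a fixed $q>0$. Call $O$ *$(\lambda,z)$-typical* if $|O_{ij}-\lambda a_ib_j|\le z(1+\sqrt\lambda)$ for all $i,j$. Put

$$Y_{ij}(O)=O_{ij}-O_{i\cdot}b_j-a_iO_{\cdot j}+Na_ib_j .$$

Given two tables $O^1,O^2$, let $\hat O^1,\hat O^2$ be independent and hypergeometric with the same respective margins. Define

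$$w(O^1,O^2)=\mathbb E\big[\xi(\hat O^1+\hat O^2)-\xi(\hat O^1)\big]^2+\big|v(O^1+O^2)-v(O^1)\big|.$$

This depends only on the margins.

**Lemma 2.2.** Let $0\le\theta\le1$.

(a) Let $\lambda$ be sufficiently large and $1\le z\le\lambda^{1/8}$. Suppose that $O^1$ is $(\lambda,z)$-typical and $O^2$ is $(\theta\lambda,z)$-typical. Then $O^1$ and $O^1+O^2$ have totals $N\asymp\lambda$ and margins at least $qN/2$. Moreover,

$$\Delta(O^1)=\sum_{i,j}\frac{Y_{ij}(O^1)^2}{\lambda a_ib_j}+O(z^3\lambda^{-1/2})\le Cz^2,$$

$$\mathbb P\big(\Delta(\hat O^1+\hat O^2)>x\big)\le Ce^{-cx},\qquad w(O^1,O^2)\le C(\theta+\lambda^{-1/2}).$$

(b) For any $\lambda>0$, let $O^1,O^2$ have independent Poisson entries with means $\lambda a_ib_j$ and $\theta\lambda a_ib_j$. Then

$$\mathbb E\,v(O^1)\asymp\min(1,\lambda)^3,\qquad \mathbb E\,w(O^1,O^2)\le C\theta^{1/8}\min(1,\lambda)^3 .$$

*Proof.* (a) The statement on totals and margins is immediate. Write $D=Y-\rho$, where

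$$\rho_{ij}=(O_{i\cdot}-Na_i)(O_{\cdot j}-Nb_j)/N .$$

Every $(\lambda',z)$-typical table, with any $\lambda'\ge0$, has $|\rho_{ij}|\le Cz^2$. Indeed, if $\lambda'$ exceeds a large multiple of $z^2$, then $N\ge\lambda'/2$ and both factors are $O(z\sqrt{\lambda'})$. Otherwise $|\rho_{ij}|\le N\le Cz^2$.

For $O^1$ we also have $|Y_{ij}|\le Cz\sqrt\lambda$ and $e_{ij}=\lambda a_ib_j(1+O(z/\sqrt\lambda))$. This gives the expansion.

Now $Y$ is linear, $\rho$ depends only on margins, and $O^1+O^2$ is $((1+\theta)\lambda,2z)$-typical. Hence

$$D(\hat O^1+\hat O^2)=D(\hat O^1)+D(\hat O^2)+O(z^2),$$

and (1) gives the tail bound.

The total of $O^2$ is at most $C(\theta\lambda+z^2)$. The expected frequencies of $O^1+O^2$ and $O^1$ have ratio $1+O(\theta+z/\sqrt\lambda)$. The fourth moment bounds that follow from (1) therefore give

$$\|Q(\hat O^1+\hat O^2)-Q(\hat O^1)\|_2\le C(\sqrt\theta+z^2/\sqrt\lambda).$$

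Lemma 2.1(b) now gives the bound on $w$.

(b) Let $N$ be the total of $O^1+O^2$. Both $v(O^1)$ and $w$ are at most $CN^2\mathbf 1_{N\ge3}$, and $w=0$ if $O^2=0$. We have $\mathbb P(O^2\ne0\mid N)\le\theta N$ and $\mathbb E[N^3;N\ge3]\le C\lambda^3$. Thus

$$\mathbb Ev\le C\lambda^3,\qquad\mathbb Ew\le C\theta\lambda^3 .$$

For bounded $\lambda$, Lemma 2.1(a) gives $\mathbb Ev\ge c\lambda^3$.

For large $\lambda$, both tables are typical with $z=\lambda^{1/8}$, except with probability $O(\lambda^{-10})$. Part (a) and Cauchy–Schwarz then give $\mathbb Ev=2\nu+O(\lambda^{-1/2})$ and $\mathbb Ew\le C(\theta+\lambda^{-1/2})$. Use the first bound on $\mathbb Ew$ when $\lambda\le C\theta^{-1/4}$, and the second otherwise. ∎

### 2.3 The $\chi^2$ tail exponent

Let $\psi(s)=-s-\frac12\log(1-2s)$. It is convex and satisfies $s^2\le\psi(s)\le s^2/(1-2s)$ on $[0,\frac12)$. For $d>0$ define

$$\Lambda(S,d)=\sup_{0\le s<1/2}\{sS-d\psi(s)\}=\tfrac12\big[S_+-d\log(1+S_+/d)\big].$$

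This function is nonincreasing in $d$, and nondecreasing and $\frac12$-Lipschitz in $S$. It is at most $S_+^2/(4d)$, and is asymptotic to this as $S/d\downarrow0$. Also, $\Lambda(S,d)\le x$ implies $S\le2\sqrt{dx}+2x$.

**Lemma 2.3.** Let $\varepsilon>0$ and $x\ge1$.

(a) If $S'\ge S-\varepsilon\sqrt{dx}$ and $d'\le(1+\varepsilon)d+A$ with $A\ge0$, then

$$\Lambda(S',d')\ge\frac{\Lambda(S,d)}{1+2\varepsilon}-\varepsilon x-A\,\psi\Big(\frac1{2+4\varepsilon}\Big).$$

(b) Let $W$ be a Brownian motion in $\mathbb R^d$ and put $\Lambda_t=\Lambda(|W_t|^2/t-d,\,d)$. With constants independent of $d$,

$$\mathbb P(\Lambda_t>x)\ge\frac{c\,e^{-x}}{x},\qquad\mathbb P\Big(\max_{n\le t\le2n}\Lambda_t>(1+\varepsilon)x\Big)\le Ce^{-x}.$$

*Proof.* (a) Since $s\sqrt{dx}\le x+d\psi(s)$,

$$sS'-d'\psi(s)\ge sS-(1+2\varepsilon)d\psi(s)-\varepsilon x-A\psi(s).$$

Replace $s$ by $s/(1+2\varepsilon)$, use the convexity of $\psi$, and take the supremum.

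(b) By Stirling's formula, the $\chi^2_d$ density at $d+S$, for $S>0$, is at least $c\sqrt d\,(d+S)^{-1}e^{-\Lambda(S,d)}$. We have $\partial\Lambda/\partial S=S/(2(d+S))$, and $S\le4y\sqrt d$ when $\Lambda=y\ge1$. So $\Lambda_t$ has density at least $ce^{-y}/y$ on $[1,\infty)$, which gives the first bound.

For the second we use the mixture martingale of Robbins & Siegmund [20]. For $u>0$ and $s_t=t/(2(t+u))$, it is

$$(1+t/u)^{-d/2}e^{|W_t|^2/(2(t+u))}=\exp\{s_t(|W_t|^2/t-d)-d\psi(s_t)\}.$$

Let $\Lambda(S^*,d)=(1+\varepsilon)x$, with maximizer $s^*$. Given $t_1$, choose $u$ so that $s_{t_1}=s^*$. On $[t_1/(1+\varepsilon),t_1]$ we then have $s^*/(1+\varepsilon)\le s_t\le s^*$, so concavity gives $s_tS^*-d\psi(s_t)\ge x$.

If $\Lambda_t>(1+\varepsilon)x$ somewhere on this interval, the martingale therefore reaches $e^x$, which has probability at most $e^{-x}$. A bounded number of such intervals cover $[n,2n]$. ∎

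## 3. Derived Markov Chains

As in [4], let $\mathbb X$ be stationary of order $\kappa$, with

$$p(j\mid x)\ge p_*>0\qquad(j\in E,\ x\in E^\kappa).\tag{2}$$

Write $\Pi(\omega)$ for the probability of a word $\omega$. Let $P$ be the transition matrix of the derived first order chain on $E^\kappa$, which is a single point if $\kappa=0$. By (2),

$$P^k(x,y)=\Pi(y)(1+O(e^{-ck})),\qquad c\le\tau_k:=\operatorname{tr}P^k\le C\quad(k\ge1),\tag{3}$$

and, for every word $\omega$ of length $l$,

$$c\,\Pi(\omega)\le\mathbb P(X_1^l=\omega\mid X_t,\ t\le0)\le C\,\Pi(\omega).\tag{4}$$

If $\alpha\in E^\eta$ and $\eta\ge\kappa$, then $\Pi(i\alpha j)=\Pi(\alpha)a_ib_j$, where $a_i=\Pi(i\alpha)/\Pi(\alpha)$ and $b_j=\Pi(\alpha j)/\Pi(\alpha)$. These entries are at least $p_*^{\kappa+1}$. Typicality at $\alpha$ always refers to these two vectors.

**Definition 3.1.** For an interval $I$ of integers, let $O_I^\alpha(i,j)$ count the occurrences of $i\alpha j$ lying inside $I$. Put

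$$S_I(\eta)=\sum_{\alpha\in E^\eta}\xi(O_I^\alpha),\qquad V_I(\eta)=e^{\sqrt\eta}+\sum_{\alpha\in E^\eta}v(O_I^\alpha),\qquad L_I(\eta)=\Lambda\big(S_I(\eta),\tfrac12V_I(\eta)\big).$$

For $I=[1,n]$ we write the subscript $n$. The same formulas define $S,V,L$ for any array of tables indexed by $E^\eta$. ◆

These statistics depend on the sample alone. The term $e^{\sqrt\eta}$ keeps the variance from degenerating when almost no word repeats.

Replacing each $p(j\mid x)$ by $p(j\mid x)^3$ in the construction of $P$ gives a primitive matrix with Perron root less than $1$. Write this root as $e^{-3/\gamma}$, so that

$$\sum_{\alpha\in E^\eta}\Pi(\alpha)^3\asymp e^{-3\eta/\gamma}.$$

The sum is at least $m^{-2\eta}$. Hence $\gamma\ge3/(2\log m)$, with equality for uniform independent letters.

### 3.1 Scales and known tools

For large $n$ put

$$\ell=\log\log n,\qquad h=\lceil e^{\ell^2}\rceil,\qquad H=h^{32}.$$

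Thus $h=n^{o(1)}$, while $h$ exceeds every power of $\log n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-ch}$ for large $n$. This property survives the intersection of $n^{O(1)}$ events. All estimates below are uniform in the orders and intervals concerned.

The words of length $\eta$ at two different positions agree with probability at most $(1-p_*)^\eta$. Fix a large $C_0>2\gamma$. By Borel–Cantelli and Lemma 2.1(a), almost surely for large $n$,

$$S_t(\eta)=L_t(\eta)=0\qquad(t\le2n,\ \eta>C_0\log n).\tag{5}$$

Call $\eta$ *short* if $\kappa\le\eta\le\ell^5$, and *long* if $\ell^5<\eta\le C_0\log n$. Put

$$K_0=\sum_{\alpha\in E^\eta}\min(1,n\Pi(\alpha))^3,\qquad K=K_0+e^{\sqrt\eta}.$$

For long $\eta$ we have $K\ge\exp(\ell^{5/2})$. Consequently $h^{O(1)}=K^{o(1)}$, a fact used repeatedly below.

**Lemma 3.1 (known results).**

(a) (Arratia, Goldstein & Gordon [3, Theorem 2].) Consider finitely many indicators $\zeta_u$, each independent of the family $\{\zeta_{u'}:u'\notin B_u\}$, where $u\in B_u$. Their joint law is within total variation distance

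$$4\sum_u\sum_{u'\in B_u}\big(\mathbb E\zeta_u\,\mathbb E\zeta_{u'}+\mathbf 1_{u'\ne u}\,\mathbb E\zeta_u\zeta_{u'}\big)$$

of the law of independent Poisson variables with the same means.

(b) (Talagrand; see [1, Theorem 7.7.1].) Let $Z$ be a function of independent variables that changes by at most $A$ when one variable changes. Suppose that, whenever $Z\ge s\ge0$, the values of some set of at most $r(s+1)$ variables force $Z\ge s$. Then, for $t>0$,

$$\mathbb P\big(Z\le s-At\sqrt{r(s+1)}\big)\,\mathbb P(Z\ge s)\le e^{-t^2/4}.$$

(c) (Yurinskii; see [19, Chapter 10].) Let $\zeta_i$ be independent centred vectors in $\mathbb R^d$, let $\delta>0$, and put $B=d\delta^{-3}\sum\mathbb E|\zeta_i|^3$. Their sum can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds $3\delta$ with probability at most $CB(1+|\log B|/d)$. The constant is universal. ◆

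**Lemma 3.2.** Fix $0<\delta<\gamma$. If $\eta\le(\gamma-\delta)\log n$, then $K_0\ge ce^{c\eta}$. If $\eta\ge(\gamma+\delta)\log n$, then $K_0=o(1)$.

*Proof.* The second claim follows from $K_0\le n^3\sum\Pi(\alpha)^3$.

For the first, let $r$ be the right Perron vector of the matrix defining $\gamma$, and let $x'$ be the state that follows $x$ on reading $j$. The numbers $e^{3/\gamma}p(j\mid x)^3r(x')/r(x)$ are positive and sum to $1$ over $j$, so each is at most $1-c$. Multiplying along $\alpha$ gives $\Pi(\alpha)\le Ce^{-(1/\gamma+\beta)\eta}$ for some $\beta>0$.

Decrease $\beta$ so that $n':=e^{(1/\gamma+\beta)\eta}\le n$. Since $n'\Pi(\alpha)\le C$, we get $K_0\ge c\sum(n'\Pi(\alpha))^3\ge ce^{3\beta\eta}$. ∎

**Lemma 3.3.** There are i.i.d. variables $U_t$ and a stationary process $X'$, with $X'_t$ a function of $U_{t-h+1},\dots,U_t$, such that w.o.p. $X'=X$ on $[1,2n]$. Moreover, w.o.p. $O_I^\alpha$ is $(|I|\Pi(\alpha),h^3)$-typical for all $I\subset[1,2n]$ and all $\alpha$ of short or long length.

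*Proof.* Take the $U_t$ uniform on $[0,1]$. Generate $X_t$ from the previous $\kappa$ letters and $U_t$, in such a way that $X_t=1$ whenever $U_t\le p_*$. A run of $\kappa$ such values erases the past. Let $X'_t$ be the result of the same recursion started at time $t-h$ from the state $1\cdots1$. Then $\mathbb P(X_t'\ne X_t)\le e^{-ch}$.

Windows of $X'$ of length at most $h$ are independent when their starting points lie in one residue class modulo $2h$. By Bernstein's inequality, the count of $i\alpha j$ in each class is w.o.p. within $C(\sqrt{h|I|\Pi(\alpha)}+h)$ of its mean. Sum over the $2h$ classes. The total mean differs from $|I|\Pi(i\alpha j)$ by $O(h)$, and there are only $n^{O(1)}$ intervals and words. ∎

### 3.2 The chain on the cycles of a permutation

**Definition 3.2.** The *cyclic sample of size $t$* is a pair $(\sigma,y)$, where $\sigma$ is a permutation of $\{1,\dots,t\}$ and $y\in E^t$, drawn with probability proportional to

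$$\prod_{s=1}^tp\big(y_{\sigma^\kappa s}\mid y_sy_{\sigma s}\cdots y_{\sigma^{\kappa-1}s}\big).$$

Put $y_s^{(\eta)}=y_sy_{\sigma s}\cdots y_{\sigma^\eta s}$. Let $\mathcal F_\eta$ be the $\sigma$-field generated by $(y_s^{(\eta)})_{s\le t}$; it increases with $\eta$. For $\alpha\in E^\eta$ put

$$\tilde O^\alpha(i,j)=\#\{s:\ y_s^{(\eta+1)}=i\alpha j\}.\qquad ◆$$

The *distance* between two arrays of tables is the sum of the absolute differences of all their entries.

**Lemma 3.4.**

(a) Let $\eta\ge\kappa$. The tables $\tilde O^\alpha$, $\alpha\in E^\eta$, are $\mathcal F_{\eta+1}$-measurable, and their margins are $\mathcal F_\eta$-measurable. Given $\mathcal F_\eta$, they are independent and hypergeometric.

(b) For $I\subset[1,2n]$, the chain can be coupled with a cyclic sample of size $|I|$ so that w.o.p. the arrays $O_I$ and $\tilde O$ are within distance $4h^2$ for every $\eta\le C_0\log n$. For two disjoint intervals this can be done with two independent cyclic samples.

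*Proof.* (a) Fix the words $y_s^{(\eta)}$. They determine $y$ and, since $\eta\ge\kappa$, the weight. The compatible permutations are exactly those for which the last $\eta$ letters of $y_s^{(\eta)}$ are the first $\eta$ letters of $y_{\sigma s}^{(\eta)}$, for every $s$.

Thus $\sigma$ consists of independent uniform bijections, one for each $\alpha$, from the points whose word ends in $\alpha$ to the points whose word begins with $\alpha$. The entry $\tilde O^\alpha(i,j)$ counts the points marked $i\alpha$ that are sent to points marked $\alpha j$. This proves (a).

(b) Let $t=|I|\ge1$. Summing over $y$ gives $\sigma$ the weight $\prod\tau_k$, where $k$ runs over its cycle lengths. The full cycles alone have total weight at least $c(t-1)!$. Let $r$ be the number of cycles, and fix an integer $A\ge2\sup_k\tau_k$. Then

$$\mathbb E2^r\le\frac{C}{(t-1)!}\sum_\sigma A^{r(\sigma)}=\frac{C\,A(A+1)\cdots(A+t-1)}{(t-1)!}\le Ct^A .$$

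Hence $r\le h$ w.o.p.

Condition on $\sigma$, so that different cycles carry independent letters. Cut $I$ into consecutive pieces whose lengths are the cycle lengths. In each piece or cycle of length $k\ge2h$, retain the first $k-h$ letters, reading a cycle from its least point. Retain nothing from the others.

On a cycle, a retained word $\omega$ with initial and final $\kappa$-words $\omega_-$ and $\omega_+$ has probability

$$\Pi(\omega)\,\frac{P^{h+\kappa}(\omega_+,\omega_-)}{\Pi(\omega_-)\,\tau_k}=\Pi(\omega)(1+O(e^{-ch})).$$

In the chain, the retained words are separated by gaps of length at least $h$. By (3), their joint probability is $(1+O(ne^{-ch}))\prod\Pi(\omega)$. So the two lists of retained words can be made equal w.o.p.

For each $\eta$, at most $2h$ windows of length $\eta+2$ per piece or cycle fail to lie inside a retained word. The distance is therefore at most $4hr\le4h^2$.

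For two intervals, condition on two independent permutations and apply the same argument to the combined list of words. ∎

### 3.3 Long orders

In this subsection $\eta$ is long. The intervals $I,I'$ are disjoint and adjacent, in either order, and satisfy

$$J=I\cup I'\subset[1,2n],\qquad|I|\ge n,\qquad|I'|\le\theta|I|,\qquad1/h\le\theta\le1 .$$

The interval $I'$ may be empty. Call a pair of arrays $(O^1_\alpha,O^2_\alpha)_{\alpha\in E^\eta}$ *regular* if the following hold.

- **(R1)** $O^1_\alpha$ and $O^2_\alpha$ have the margins of an $(|I|\Pi(\alpha),h^4)$-typical table and an $(|I'|\Pi(\alpha),h^4)$-typical table, respectively.
- **(R2)** At most $C_1K$ of the tables $O^1_\alpha+O^2_\alpha$ have total at least $3$.
- **(R3)** $c_1K_0-K^{2/3}\le\sum_\alpha v(O^1_\alpha)\le C_1K_0+K^{2/3}$.
- **(R4)** $\sum_\alpha w(O^1_\alpha,O^2_\alpha)\le C_1\theta^{1/8}K$.

Regularity depends only on the margins, and it implies $V\asymp K$ for the first array. A single array is called regular by taking $I'=\emptyset$ and $O^2=0$.

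**Lemma 3.5.** For suitable constants $c_1,C_1$, the following hold w.o.p.

(a) Every pair of arrays within distance $9h^2$ of $(O_I,O_{I'})$ is regular.

(b) For every array within distance $9h^2$ of $O_I$, the values of $S$ and $V$ differ from $S_I$ and $V_I$ by at most $h^{O(1)}$.

*Proof.* By Lemma 3.3, w.o.p. all the tables in question are typical with $z=h^4$, which gives (R1). Call $\alpha$ *heavy* if $n\Pi(\alpha)>H$, and *light* otherwise. At a heavy word Lemma 2.2(a) applies. At a light word the combined total $N$ is at most $3H$.

In both cases $|\xi|$, $v$ and $w$ are at most $h^{O(1)}$. Altering $9h^2$ tables therefore changes each sum by at most $h^{O(1)}$, and (b) follows. For (a), it suffices to prove (R2)–(R4) for $(O_I,O_{I'})$ itself, with additive errors $O(K^{3/5})$.

Each heavy word contributes $1$ to $K_0$. It has $v\asymp1$ and $w\le C(\theta+H^{-1/2})$, as required.

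For the light words, let $g$ be one of $\mathbf 1_{N\ge3}$, $v(O^1)$ and $w(O^1,O^2)$, multiplied by $\mathbf 1_{N\le3H}$. Then $0\le g\le g_*:=CH^2$, and $g=0$ for $N\le2$. Let

$$F=\sum_{\alpha\text{ light}}g(O_I^\alpha,O_{I'}^\alpha),$$

computed from $X'$.

*The mean of $F$.* For each light $\alpha$, apply Lemma 3.1(a) to the occurrences of the words $i\alpha j$. Two occurrences are neighbours when their starting points differ by less than $2h$. Up to an error $e^{-ch}$, the bound is

$$Cn\Pi(\alpha)\Big(h\Pi(\alpha)+\sum_{k=1}^{2h}\pi_k(\alpha)\Big),\qquad\pi_k(\alpha)=\mathbb P(X_{k+1}^{k+\eta}=\alpha\mid X_1^\eta=\alpha).$$

If $k\ge\eta$, then (4) gives $\pi_k(\alpha)\le C\Pi(\alpha)$. If $k<\eta$, then $\pi_k(\alpha)=0$ unless $\alpha$ has period $k$. In that case $\alpha$ is determined by the word $\omega$ formed by its last $k$ letters, and $\pi_k(\alpha)\le C\Pi(\omega)$. Thus $\sum_\alpha\pi_k(\alpha)\le C$ for every $k$.

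The total variation errors, summed over all light words, are therefore at most $CHh$. Changing the Poisson means to $|I|\Pi(i\alpha j)$ and $|I'|\Pi(i\alpha j)$ adds $O(h)$ in total. Hence $\mathbb EF$ is within $h^{O(1)}$ of its value for Poisson tables.

For Poisson tables, the truncation at $3H$ costs at most $e^{-cH}$ per word. Lemma 2.2(b) and the bound $\mathbb P(N\ge3)\le C\min(1,n\Pi(\alpha))^3$ now give (R2)–(R4) in the mean.

*Concentration of $F$.* Write $g=g^+-g^-$, where

$$g^-=g_*\min(N,3H+1)\mathbf 1_{N\ge3}.$$

Both $g^\pm$ are nondecreasing in every entry and constant for $N>3H$, and their nonzero values are at least $1$. Let $F^\pm$ be their sums over the light words. The preceding comparison gives $\mathbb EF^\pm\le h^{O(1)}K$.

Changing one $U_t$ changes at most $2h$ windows, so it changes $F^\pm$ by at most $h^{O(1)}$. By monotonicity, the inequality $F^\pm\ge s$ is forced by at most $3H+1$ occurrences of each of at most $s+1$ words. It is thus forced by at most $2h(3H+1)(s+1)$ variables.

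Apply Lemma 3.1(b) with $t=\sqrt h$, first with $s$ equal to a median and then with $s$ equal to that median plus $K^{3/5}$. It shows that w.o.p. $F^\pm$ is within $K^{3/5}$ of its median. Since $F^\pm\le n^{O(1)}$, the mean is within $K^{3/5}+1$ of the median. Therefore $|F-\mathbb EF|\le CK^{3/5}$ w.o.p. ∎

**Lemma 3.6.**

(a) Let the tables $\hat O^1_\alpha,\hat O^2_\alpha$ be independent and hypergeometric, with regular margins. Let $Z$ be $\sum\xi(\hat O^1_\alpha)$, or $\sum\xi(\hat O^1_\alpha+\hat O^2_\alpha)$, or their difference. Uniformly for $|u|\le2(\log n)^2/\sqrt K$,

$$\mathbb Ee^{u(Z-\mathbb EZ)}=\exp\{\tfrac12u^2\operatorname{Var}Z+o(1)\}.\tag{6}$$

(b) If $\theta\ge(\log n)^{-32}$ and $1\le x\le(\log n)^2$, then

$$\mathbb P\big(|S_J-S_I|>C\theta^{1/32}\sqrt{xK}\big)\le Ce^{-x}.$$

Moreover, w.o.p. $V_I\asymp V_J\asymp K$ and $|V_J-V_I|\le C\theta^{1/8}K$.

*Proof.* (a) By (R2), $Z$ is a sum of at most $C_1K$ nonzero independent terms. By (R1) and Lemmas 2.1 and 2.2(a), each term exceeds $xH$ in absolute value with probability at most $Ce^{-cx}$. Expanding the cumulant generating functions to second order leaves a total error $O(K|u|^3H^3)=o(1)$.

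(b) The claims on $V$ follow from Lemma 3.5, because $O_J$ is within distance $h$ of $O_I+O_{I'}$.

Couple the chain with independent cyclic samples for $I$ and $I'$, with arrays $\tilde O^1,\tilde O^2$. Conditionally independently given the chain, couple it also with a cyclic sample for $J$, with array $\tilde O^3$. Write $S^1,S^{12},S^3$ for the sums of $\xi$ over $\tilde O^1$, $\tilde O^1+\tilde O^2$ and $\tilde O^3$. Write $v^1,v^{12},v^3$ for the corresponding sums of $v$.

Let $\mathcal G$ be generated by the fields $\mathcal F_\eta$ of the first two samples. Let $\Gamma\in\mathcal G$ be the event that $(\tilde O^1,\tilde O^2)$ is regular, and let $\Gamma^3$ be the event that $\tilde O^3$ is regular for $J$. By Lemmas 3.4 and 3.5, there is an event $G\subset\Gamma\cap\Gamma^3$, holding w.o.p., on which

$$|S^1-S_I|+|S^{12}-S_J|+|S^3-S^{12}|+|v^3-v^{12}|\le h^{O(1)}.$$

Put $B=\mathbb E[S^{12}\mid\mathcal G]$ and $Z=S^{12}-B$. For a large constant $C_2$, set

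$$u=\pm\theta^{-1/32}\sqrt{x/K},\qquad y=C_2\theta^{1/32}\sqrt{xK}.$$

Then $|u|\le(\log n)^2/\sqrt K$, $|u|y=C_2x$ and $u^2\theta^{1/16}K=x$.

On $\Gamma$, the variable $Z-S^1$ has conditional mean zero and, by (R4), conditional variance at most $C_1\theta^{1/8}K$. So (6) gives

$$\mathbb P(\Gamma,\ |Z-S^1|>y)\le4e^{-x}.$$

It remains to bound $B$. The idea is that $Z$ already carries almost all the variance of $S^3$, so that a large $B$ would make the exponential moment of $S^3$ too large.

Let $v'=\operatorname{Var}(Z\mid\mathcal G)$. On $\Gamma$, Cauchy–Schwarz gives $v^1-C\theta^{1/16}K\le v'\le CK$. Together with (R4), this shows that

$$v^3\le v'+C\theta^{1/16}K\quad\text{on }G.$$

Let $R=\exp(uZ-u^2v'/2)$. Let $A=\Gamma\cap\{\pm B>y\}\in\mathcal G$, where the sign is that of $u$. By (6), applied at $u$ and at $2u$,

$$\mathbb E[R;A]\ge\tfrac12\mathbb P(A),\qquad\mathbb E[R^2;A]\le\exp(C(\log n)^4).$$

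Since $G$ holds w.o.p., Cauchy–Schwarz gives $\mathbb E[R;A\cap G]\ge\frac12\mathbb P(A)-e^{-ch}$. Now apply (6) to the third sample:

$$2\ge\mathbb E\big[e^{uS^3-u^2v^3/2};\Gamma^3\big]\ge e^{(C_2-C)x}\,\mathbb E[R;A\cap G].$$

Here $C$ does not depend on $C_2$. Taking $C_2\ge C+1$ gives $\mathbb P(A)\le Ce^{-x}$ for both signs.

Finally, $S_J-S_I$ differs from $B+(Z-S^1)$ by at most $h^{O(1)}\le y$ on $G$. ∎

### 3.4 Short orders and tail estimates

**Lemma 3.7.** Let $\eta$ be short and $d=\nu m^\eta$. There are stationary martingale differences in $\mathbb R^d$, one for each window of length $\eta+2$ and with identity covariance, whose sums $M_I$ over the windows in $I$ have the following property. W.o.p., for all $I\subset[1,2n]$ with $|I|\ge n$,

$$S_I=|M_I|^2/|I|-d+o(1),\qquad V_I=2d+e^{\sqrt\eta}+o(1).$$

Moreover, the chain can be coupled with a Brownian motion $W$ so that, with probability at least $1-n^{-c}$,

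$$S_t=|W_t|^2/t-d+o(1)\qquad\text{for all }n\le t\le2n .$$

*Proof.* For each $\alpha$, complete the constant function $1$ to orthonormal bases $\{1,\varphi_r\}$ of $L^2(a)$ and $\{1,\varphi'_s\}$ of $L^2(b)$. To a window $i\alpha j$ attach the vector whose coordinates $(\alpha,r,s)$ are $\Pi(\alpha)^{-1/2}\varphi_r(i)\varphi_s'(j)$, with all other coordinates zero.

Since $j$ has conditional law $b$ given the past, these vectors are martingale differences with identity covariance. Parseval's identity gives

$$|M_I|^2=\sum_{\alpha,i,j}\frac{Y_{ij}(O_I^\alpha)^2}{\Pi(\alpha)a_ib_j}.$$

Here $d$, $h$ and $1/\Pi(\alpha)$ are all $n^{o(1)}$. Lemmas 3.3, 2.1(b) and 2.2(a) give the first claim, with errors $n^{-1/2+o(1)}$.

For the coupling, divide the windows into blocks of length $\lfloor\sqrt n\rfloor$, separated by gaps of length $2h$. The block sums for $X'$ are independent. Those for $X$ can therefore be coupled w.o.p. with independent copies of themselves. By Azuma's inequality, each has third absolute moment at most $n^{3/4+o(1)}$.

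Form $O(n^{0.01})$ groups of $\lfloor n^{0.49}\rfloor$ consecutive blocks. Apply Lemma 3.1(c) independently to each group, with $\delta=n^{0.45}$. Then $B\le n^{-0.11+o(1)}$. Except with probability $n^{-0.1+o(1)}$, the accumulated error is $O(n^{0.46})$.

Realize the Gaussian vectors as the sums of the increments of $W$ over the corresponding blocks. For both processes, the gaps and the oscillation inside a group contribute at most $n^{0.495+o(1)}$ w.o.p., by Azuma's inequality and Gaussian tails. Hence $|M_{[1,t]}-W_t|\le n^{0.496}$ for all $t\le2n$, except with probability $n^{-c}$. Since $|W_t|\le n^{1/2+o(1)}$ w.o.p., the claim follows. ∎

Call two pairs $(S,V)$ and $(S',V')$ *$\varepsilon$-close* if

$$|S-S'|\le\varepsilon\sqrt{\ell\min(V,V')/2},\qquad\max(V,V')\le(1+\varepsilon)\min(V,V').$$

By Lemma 2.3(a), their levels then satisfy

$$L'\ge L/(1+2\varepsilon)-\varepsilon\ell,\tag{7}$$

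and the same with $L$ and $L'$ exchanged. For long orders we shall use two instances of closeness.

*The cyclic sample.* Fix $\varepsilon>0$. By Lemmas 3.4 and 3.5, w.o.p. $(S_I,V_I)$ is $\varepsilon$-close to the pair $(\tilde S,\tilde V)$ of the coupled cyclic sample, for all long $\eta$ at once.

*A finite grid of times.* Let $n$ be a power of $2$. For $n\le t<2n$, let $t_j$ be the largest multiple of $n2^{-j}$ not exceeding $t$. We claim that for each $\varepsilon>0$ there is a $j_0$ such that, for each long $\eta$,

$$\mathbb P\big((S_t,V_t)\text{ is }\varepsilon\text{-close to }(S_{t_{j_0}},V_{t_{j_0}})\text{ for all }n\le t<2n\big)\ge1-C(\log n)^{-6}.\tag{8}$$

To prove this, let $j_1$ be the largest $j$ with $2^{-j}\ge(\log n)^{-32}$. For $j_0\le j<j_1$, apply Lemma 3.6(b) to the at most $2^{j+1}$ pairs $[1,t_j]\subset[1,t_{j+1}]$, with $\theta=2^{-j}$ and $x=6\ell+j$. Apply it also to the $n$ pairs $[1,t_{j_1}]\subset[1,t]$, with $\theta=2^{-j_1}$ and $x=2\log n$.

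The failure probabilities sum to $O((\log n)^{-6})$. Outside these failures,

$$|S_t-S_{t_{j_0}}|\le C\sqrt{K\ell}\sum_{j\ge j_0}2^{-j/32}\sqrt{6+j}+C\sqrt{K/\log n}.$$

Also, w.o.p. $V_t\asymp K$ and $|V_t-V_{t_{j_0}}|\le C2^{-j_0/8}K$. A large $j_0$ gives (8).

**Lemma 3.8.** Fix $\varepsilon,y>0$ and $0<\delta<\gamma$.

(a) If $n$ is a power of $2$, $\kappa\le\eta\le C_0\log n$ and $\ell\le x\le5\ell$, then

$$\mathbb P\Big(\max_{n\le t<2n}L_t(\eta)>(1+\varepsilon)x\Big)\le Ce^{-x}.$$

(b) If $I\subset[1,2n]$, $|I|\ge n$ and $\kappa\le\eta\le(\gamma-\delta)\log n$, then

$$\mathbb P(L_I(\eta)>y\ell)\ge(\log n)^{-y-o(1)}.$$

(c) Let $\mathcal A$ be the set of long orders not exceeding $\frac\gamma2\log n$. For $I$ as in (b),

$$\mathbb P\Big(\max_{\eta\in\mathcal A}L_I(\eta)\le y\ell\Big)\le\exp\big(-(\log n)^{1-y-o(1)}\big)+e^{-ch}.$$

*Proof.* Let $\eta$ be short. By Lemma 3.7, for any fixed $\varepsilon'>0$ we have w.o.p. $d\le V_t/2\le(1+\varepsilon')d+C$, where $C$ depends on $\varepsilon'$. Parts (a) and (b) follow from the Brownian coupling, Lemma 2.3 and stationarity.

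Now let $\eta$ be long. For a cyclic sample, let $\Gamma_\eta\in\mathcal F_\eta$ be the event that its array is regular, and put

$$A_\eta(x)=\big\{\tilde S(\eta)>\sqrt{2x\tilde V(\eta)}\big\}\in\mathcal F_{\eta+1}.$$

On $\Gamma_\eta$, formula (6) with $u=\sqrt{2x/\tilde V}$ gives $\mathbb P(A_\eta(x)\mid\mathcal F_\eta)\le2e^{-x}$.

Use (7), (8) and the cyclic coupling with a sufficiently small closeness parameter. Except with probability $C(\log n)^{-6}$, the event in (a) forces $\tilde L>x$, and hence $A_\eta(x)$, at one of the $2^{j_0}$ grid times. This proves (a).

If $\eta\le(\gamma-\delta)\log n$, Lemma 3.2 gives $e^{\sqrt\eta}=o(K)$. On $\Gamma_\eta$, the conditional variance of $\tilde S$ is thus $(1-o(1))\tilde V$. Take $x=y'\ell$ with $y'>y$. For each fixed real $s$, (6) gives

$$\frac1x\log\mathbb E\Big[\exp\Big(sx\,\frac{\tilde S}{\sqrt{2x\tilde V}}\Big)\ \Big|\ \mathcal F_\eta\Big]\longrightarrow\frac{s^2}4 .$$

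This holds along every sequence of such orders and regular margins. The Gärtner–Ellis theorem therefore yields, uniformly on $\Gamma_\eta$,

$$\mathbb P(A_\eta(x)\mid\mathcal F_\eta)\ge q_n,\qquad q_n=(\log n)^{-y'-o(1)}.$$

Since $x/\tilde V\to0$, we have $\tilde L\ge(1-o(1))x$ on $\Gamma_\eta\cap A_\eta(x)$. By (7), this implies $L_I(\eta)>y\ell$ outside an event of probability $e^{-ch}$. Letting $y'\downarrow y$ proves (b).

For (c), use one cyclic sample for all the orders. Successive conditioning on the fields $\mathcal F_\eta$ gives

$$\mathbb P\Big(\bigcap_{\eta\in\mathcal A}\big(\Gamma_\eta\setminus A_\eta(x)\big)\Big)\le(1-q_n)^{|\mathcal A|}.$$

As $|\mathcal A|\asymp\log n$ and all the $\Gamma_\eta$ hold w.o.p., (c) follows. ∎

### 3.5 The law of the iterated logarithm

**Theorem 3.9.** Let $\mathbb X$ be a stationary chain of order $\kappa$ satisfying (2). Each of the following holds almost surely.

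(a) With no upper bound on $\eta$,

$$\boxed{\ \limsup_{n\to\infty}\ \max_{\eta\ge\kappa}\ \frac{L_n(\eta)}{\log\log n+\log(\eta+1)}=1.\ }$$

(b) For any given nondecreasing sequence $\eta_n\ge\kappa$ with $\limsup\eta_n/\log n<\gamma$,

$$\boxed{\ \limsup_{n\to\infty}\frac{L_n(\eta_n)}{\log\log n}=1.\ }$$

(c) The largest level $L_n^*=\max_{\eta\ge\kappa}L_n(\eta)$ satisfies

$$\boxed{\ \liminf_{n\to\infty}\frac{L_n^*}{\log\log n}=1,\qquad\limsup_{n\to\infty}\frac{L_n^*}{\log\log n}=2.\ }$$

(d) The constant $\gamma$ is sharp: for every $\delta>0$, $\ \max_{\eta\ge(\gamma+\delta)\log n}L_n(\eta)\to0$.

(e) If $\kappa\ge1$, then $L_n(\kappa-1)/n$ converges to a positive constant.

In addition, $L_n^*/\log\log n\to1$ in probability. ◆

*Proof.*

**Case I: $\eta\ge\kappa$.** By (5), only short and long orders matter.

*Upper bounds.* Take $n=2^k$, so that $\ell=\log k+O(1)$, and let $0<\varepsilon<1$. Apply Lemma 3.8(a) with $x=(1+\varepsilon)(\ell+\log(\eta+1))$. Since

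$$\sum_{k,\eta}k^{-1-\varepsilon}(\eta+1)^{-1-\varepsilon}<\infty,$$

Borel–Cantelli gives the upper bound in (a). As $\log(\eta+1)\le\ell+O(1)$, it also gives $\limsup L_n^*/\log\log n\le2$.

For (b), let $r_k$ be the number of values taken by $\eta_t$ on $[2^k,2^{k+1})$. Monotonicity gives $r_1+\dots+r_k=O(k)$, so $\sum r_kk^{-1-\varepsilon}<\infty$. Lemma 3.8(a) with $x=(1+\varepsilon)\ell$ now gives the upper bound in (b).

With the same $x$, a union bound over the orders gives

$$\mathbb P\Big(\max_{n\le t<2n}L_t^*>(1+\varepsilon)^2\ell\Big)\le C(\log n)^{-\varepsilon}+o(1).$$

This is the upper half of the convergence in probability. By Fatou's lemma it also gives $\liminf L_n^*/\log\log n\le1$ almost surely.

*The lower limit in (c).* For $y<1$, the bound in Lemma 3.8(c) is summable over $k$ and over the $2^{j_0}$ grid times. The failure probability in (8) is summable over $k$ and over the long orders. By (7), almost surely for large $k$,

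$$\min_{n\le t<2n}L_t^*\ge\Big(\frac y{1+2\varepsilon}-\varepsilon\Big)\ell .$$

Let $\varepsilon\downarrow0$ and $y\uparrow1$. This completes the lower limit in (c) and the convergence in probability.

*Lower bounds for the upper limits.* Now take $n=n_k=\lfloor\exp(k^{1+\varepsilon})\rfloor$, and put

$$I=(2n_{k-1},2n_k],\qquad I'=[1,2n_{k-1}],\qquad J=[1,2n_k].$$

Then $|I'|/|I|\le Ce^{-k^\varepsilon}$ and $\ell\sim(1+\varepsilon)\log k$. We first show that almost surely, uniformly over short and long orders,

$$S_J-S_I=o(\sqrt{V_I}),\qquad V_J/V_I\to1.\tag{9}$$

For long orders, use Lemma 3.6(b) with $\theta=(\log n)^{-32}$ and $x=6\ell$, and then Borel–Cantelli. For short orders, the orthogonality of martingale differences gives

$$\mathbb E\,\Big|\frac{|M_J|^2}{|J|}-\frac{|M_I|^2}{|I|}\Big|\le Cd\sqrt{|I'|/|I|}\le\exp(C\ell^5-k^\varepsilon/2).$$

This is summable over the short orders and over $k$, so Lemma 3.7 gives (9).

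By Lemma 3.8(b), the events $\{L_I(\eta_{2n_k})>y\ell\}$ have probability at least $k^{-(1+\varepsilon)y-o(1)}$. For $y<1$ and small $\varepsilon$, these probabilities have infinite sum.

By Lemma 3.8(c), for $1<y<2$ the events $\{\max_{\eta\in\mathcal A}L_I(\eta)>y\ell\}$ have probability at least $k^{-(1+\varepsilon)(y-1)-o(1)}$. Again the sum is infinite for small $\varepsilon$.

Each of these events depends only on the letters in $I$. By (4), its conditional probability given the earlier letters is at least $c$ times its probability. Lévy's conditional Borel–Cantelli lemma shows that the events of both sequences occur infinitely often.

By (7) and (9), the bounds pass from $I$ to $J$. This proves the lower bounds for the upper limits in (b) and (c). Taking $\eta_n=\kappa$ gives the one in (a).

*Orders beyond the cutoff.* Let $\eta\ge(\gamma+\delta)\log n$ be long, and take $I=[1,n]$. By Lemma 3.2 and (R3), a regular cyclic array has $\sum v\le2K^{2/3}$. Formula (6) with $u=(\log n)^2/\sqrt K$ gives

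$$\mathbb P\big(\tilde S>\sqrt{K/\log n}\big)\le2e^{-(\log n)^{3/2}}+e^{-ch}.$$

This is summable over $\eta$ and all $n$. By Lemmas 3.4 and 3.5, eventually $L_n(\eta)\le(S_n)_+^2/(2V_n)\le C/\log n$ for all these orders. This proves (d).

**Case II: $\eta=\kappa-1$.** By the ergodic theorem, $O_n^\alpha/n$ converges to the positive matrix $(\Pi(i\alpha j))_{ij}$. If all these matrices had rank one, then $p(j\mid i\alpha)$ would never depend on $i$, contradicting the minimality of $\kappa$.

The formula for $\Delta$ is continuous and homogeneous of degree one on positive matrices, and it vanishes only on those of rank one. Hence $n^{-1}\sum_\alpha\Delta(O_n^\alpha)$ converges to a constant $\Delta_\infty>0$. By Lemma 2.1(b), the means and variances stay bounded. Therefore $L_n(\kappa-1)/n\to\Delta_\infty/2$. ∎

**Corollary 3.10.** If $\eta_n\to\infty$ and $\limsup\eta_n/\log n<\gamma$, then $S_n(\eta_n)/\sqrt{V_n(\eta_n)}$ converges in law to $N(0,1)$.

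*Proof.* For short orders, use Lemma 3.7 and the normal limit of $\chi^2_d$. For long orders, use (6) together with Lemmas 3.2, 3.4 and 3.5. ∎

### 3.6 Global dependency level and the order estimator

The statistic $L_n(\eta)$ takes the place of the Global Dependency Level of [4]. As there, the order is read off from the last length at which dependence is detected.

**Definition 3.3.** For $\beta_1>0$ and $\beta_2\ge0$, put

$$\hat\kappa_n=1+\max\{\eta\ge0:\ L_n(\eta)>\beta_1\log\log n+\beta_2\log(\eta+1)\},$$

where $\max\emptyset=-1$. ◆

**Theorem 3.11.** The following hold for every chain satisfying (2).

(a) If $\beta_1>1$ and $\beta_1+\beta_2>2$, then almost surely $\hat\kappa_n=\kappa$ for all large $n$.

(b) If $\beta_1<1$ or $\beta_1+\beta_2<2$, then almost surely $\hat\kappa_n>\kappa$ infinitely often.

(c) Let $\beta_2=0$. If $1<\beta_1<2$, then $\hat\kappa_n\to\kappa$ in probability but not almost surely. If $\beta_1<1$, then almost surely $\hat\kappa_n>\kappa$ for all large $n$.

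*Proof.* Theorem 3.9(e) excludes underestimation. By (5), the relevant orders have $\log(\eta+1)=u\log\log n$ with $0\le u\le1+o(1)$.

In (a), there is an $\varepsilon>0$ with $\beta_1+\beta_2u>(1+\varepsilon)(1+u)$ throughout this range, so Theorem 3.9(a) excludes overestimation. In (b), use Theorem 3.9(b) with $\eta_n=\kappa$ if $\beta_1<1$, and the upper limit in Theorem 3.9(c) if $\beta_1+\beta_2<2$. Part (c) follows from (b), the convergence in probability and the lower limit in Theorem 3.9(c). ∎

## 4. Comparison with AIC, BIC and EDC

Let $T_n(\eta)=\sum_\alpha\Delta(O_n^\alpha)$. For the relative entropy, this is twice the log-likelihood ratio of order $\eta+1$ against order $\eta$, conditionally on the first $\eta+1$ letters.

Fix $\varepsilon>0$ and put $x=(1+\varepsilon)(\log\log n+\log(\eta+1))$. By Theorem 3.9(a), almost surely for large $n$ and all $\eta\ge\kappa$,

$$T_n(\eta)\le\sum_\alpha\mu(O_n^\alpha)+\sqrt{2V_n(\eta)\,x}+2x.\tag{10}$$

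Here $\mu\le C$, because the hypergeometric mean of $Q$ is at most $2\nu$ for any margins. By Lemmas 3.5 and 3.7 and the argument for (5), eventually $V_n(\eta)\le Cm^\eta$.

Even the crudest consequence of (10), namely $T_n(\eta)\le C(m^\eta+\log\log n)$, therefore improves under (2) on the bound $Cm^\eta\log\log n$ of [12], and it needs no cutoff. Theorem 3.9 goes further by identifying the fluctuation about the mean with its exact constants.

Next, let $\eta$ be short, and suppose that $d=\nu m^\eta$ is much larger than $\log\log n$. Each criterion favours $\eta+1$ over $\eta$ once $T_n(\eta)$ exceeds the following value.

| Criterion | Threshold | Strongly consistent |
|---|---|---|
| BIC | $d\log n$ | yes |
| EDC | $Cd\log\log n$ | yes, for large $C$ and bounded order |
| AIC | $2d$ | no |
| $\hat\kappa_n$ | $d+(2+o(1))\sqrt{\beta_1d\log\log n}$ | yes, under Theorem 3.11(a) |

At these orders the new threshold is asymptotically half that of AIC, and yet the estimator is strongly consistent.

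## 5. Conclusion

The bound of Baigorri, Gonçalves and Resende concerns one fixed order. Van Handel's bound is uniform over a logarithmic range of orders, on the scale $m^\eta\log\log n$. Theorem 3.9 replaces these, for chains with positive transition probabilities, by a law on the scale of the standard deviation. It holds for all orders, has matching lower bounds, and locates the cutoff $\gamma\log n$ at which the fluctuations end.

The results are asymptotic and make no claim about small samples. We have kept the positivity assumption of [4], whereas [12] requires only irreducibility. The boundary of the consistency region in Theorem 3.11 is left undecided.
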